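\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\socel}{\textup{SO-CEL}}
\newcommand{\soeq}{\textup{SO-CEL}(=)}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\FILTER}{~\mathtt{FILTER}~}
\newcommand{\OR}{~\mathtt{OR}~}
\newcommand{\IN}{~\mathtt{IN}~}
\newcommand{\fst}{\operatorname{first}}
\newcommand{\lst}{\operatorname{last}}
\newcommand{\List}{\mathrm{List}}
\newcommand{\Ends}{\mathrm{End}}
\newcommand{\nxt}{\mathrm{next}}
\newcommand{\ev}[1]{\mathtt{#1}}

\title{An Unconditional Dichotomy for Self-Join-Free\\ Complex Event Queries with Equality Correlation}
\author{Claude}
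\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Complex Event Recognition (CER) looks for patterns in a stream while the stream is still arriving. Patterns that test one event at a time can be evaluated in constant time per event. For patterns that correlate distant events by equality, several efficient fragments are known, but not where efficiency ends.

We find this boundary for the self-join-free formulas of Second-Order Complex Event Logic with equality filters, allowing arbitrary sequencing, disjunction and iteration. On streams of length at most $N$, each such formula either can be evaluated in worst-case time $O(\log\log N)$ per event and per output position, or requires $\Omega(\log N/\log\log N)$. The upper bound is for a word RAM with lookup tables. The lower bound holds in the cell-probe model and uses no hypothesis. A decidable condition on the order in which the join variables occur separates the two cases. There is one condition for evaluation with windows chosen at query time, and a weaker one for evaluation without windows. The dichotomy covers detection and the enumeration of all matches found so far. It also covers the enumeration of new matches, provided the formula does not end in an iteration. Some formula on the easy side requires $\Omega(\log\log N)$ time deterministically, so the upper bound is optimal for the class.
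\end{abstract}

\section{Introduction}\label{sec:intro}

A Complex Event Recognition (CER) system reads a stream of events and reports combinations of them that fit a pattern. The events of one combination may lie far apart, and they are usually tied together by their data: they concern the same user, the same host or the same account. This feature is called \emph{correlation}.

Grez, Riveros, Ugarte and Vansummeren~\cite{GRUV} introduced Second-Order Complex Event Logic ($\socel$), a CER language whose variables denote sets of events. They showed that formulas with unary filters can be evaluated with constant update time and with delay linear in each output. They also pointed out that the trade-off between expressiveness and complexity in CER was not understood, and they left the correlation of distant events for future work. Later work found efficient automata models with equality tests~\cite{GR,PR}. These give sufficient conditions. They do not say whether a formula outside the model is hard or just needs a better algorithm. For conjunctive queries under updates that question has an exact, conditional answer~\cite{BKS}. We know of no such answer for CER, where the order of events matters and patterns can iterate.

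In this paper we give one for $\soeq$, the logic whose filters are the universal extensions of equalities between attributes. We classify the \emph{self-join-free} formulas, in which no event type is used twice. All bounds are worst-case, for a fixed formula and streams of length at most $N$. The algorithms run on a word RAM with lookup tables, and the lower bounds hold in the cell-probe model. We prove the following.
\begin{itemize}
\item Every self-join-free formula has cost $O(\log\log N)$ or $\Omega(\log N/\log\log N)$. When a query may specify a window, the easy formulas are the \emph{nested} ones: a join variable that occurs within the span of a variable $x$, and again after that span, must occur in the last atom of $x$. Without windows they form a strictly larger class, the \emph{weakly nested} formulas. This holds for detection, for listing all matches found so far, and, if the formula does not end in an iteration, for listing the new matches. (Section~\ref{sec:dichotomy}.)
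\item For these tasks iteration adds no difficulty. Once the matches that run each loop once can be listed, all matches can be listed with $O(\log\log N)$ extra time per output position. This step relies on the universal semantics of second-order filters. (Section~\ref{sec:upper}.)
\item The lower bounds need no hypothesis. One nested formula requires deterministic time $\Omega(\log\log N)$, so the upper bound cannot be improved for the whole class. We also show that the proviso about a final iteration cannot be dropped. (Section~\ref{sec:lower}.)
\end{itemize}
Section~\ref{sec:motivation} explains the boundary through examples, and Section~\ref{sec:prelim} fixes the definitions. Our lower bound rules out constant time for every formula on the hard side. It does not rule out logarithmic time; there we only give evidence, through a reduction from set disjointness.

\medskip
\noindent\textbf{Related Work.}
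Grez and Riveros~\cite{GR} obtain constant update time for chain automata, which compare each event of a match with the previous one and capture the partition-by operator. The CORE engine~\cite{CORE} combines partition-by with windows. The closest result is by Pinto and Riveros~\cite{PR}. They evaluate unambiguous parallelized automata with equalities under sliding windows, with logarithmic update time and output-linear delay. They also show that non-hierarchical acyclic queries cannot be expressed in their model, which is a limit of the model and not a bound on all algorithms. On the formulas that these works cover, their delay is better than ours by a factor $\log\log N$, and so is the update time of~\cite{GR,CORE}. Our contribution is to locate the boundary.

The dichotomy of Berkholz, Keppeler and Schweikardt~\cite{BKS} concerns unordered conjunctive queries under insertions and deletions. Its criterion for queries without projection, being hierarchical, is incomparable with ours. Idris et al.~\cite{IUVVL} maintain acyclic joins with inequalities, which can express sequencing, but their update time is not sublinear in general. Amortized time under insertions behaves differently from worst-case time~\cite{AKOS}, and we do not study it. Nesting also gives tractability for subsequence matching with gap constraints~\cite{MRS,AMRS}, a static problem without data equalities.

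Most lower bounds for query maintenance rest on fine-grained hypotheses. Several hypotheses of that kind have recently been refuted~\cite{AV,Fischer}, which makes unconditional bounds more valuable. Ours use P\u{a}tra\c{s}cu's theorem on lopsided set disjointness~\cite{P11}, the parallel simulation of queries from~\cite{PT09}, and the three-phase format of~\cite{P10}. Our treatment of iteration uses reverse search~\cite{AF}, together with an idea of Carmeli and Kr\"oll~\cite{CK}: the answers of an easy query can be held back to pay for work on a harder one.

\section{The Order of Events Matters}\label{sec:motivation}

Consider a stream from a computer network. An event $\ev{Inf}(h)$ says that host $h$ is infected, and $\ev{Fix}(h)$ that it is repaired. The events $\ev{Log}(u)$, $\ev{Pay}(u)$ and $\ev{Acc}(u,h)$ say that user $u$ logs in, makes a payment, or accesses host $h$. We write equalities by repeating variables, and ``;'' may skip any number of events. The following patterns differ only in their order:
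\begin{align*}
\pi_1 &= \ev{Inf}(h);\ \ev{Acc}(u,h);\ \ev{Pay}(u),\\
\pi_2 &= \ev{Inf}(h);\ \ev{Pay}(u);\ \ev{Acc}(u,h),\\
\pi_3 &= \ev{Acc}(u,h);\ \ev{Inf}(h);\ \ev{Pay}(u).
\end{align*}
For $\pi_1$, an access looks up its host and marks its user, and a payment reads the mark. For $\pi_2$, an access looks up the last payment of its user, and then the last infection of its host before that payment. For $\pi_3$ neither plan works. An infection concerns all earlier visitors of the host, and a payment concerns all hosts that the user visited. We will prove that $\pi_3$ is harder than the other two.

Order can also tie together variables that share no atom. The pattern
\[
\pi_4 = \ev{Inf}(h);\ \ev{Log}(u);\ \ev{Fix}(h);\ \ev{Pay}(u)
\]
asks for a payment by a user who logged in between an infection and its repair. As an unordered query it is hierarchical. It turns out to be easy when the whole stream counts, and hard when the match must lie in a window.

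Finally, patterns can iterate. The formula
\[
\varphi_0=\bigl(\ev{Inf};\ ((\ev{Log};\ev{Pay})\FILTER \ev{Log}.u=\ev{Pay}.u){+};\ \ev{Fix}\bigr)\FILTER \ev{Inf}.h=\ev{Fix}.h
\]
collects any number of sessions that took place during one infection. Its matches have unbounded size, but its complexity is that of the single pattern $\ev{Inf}(h);\ev{Log}(u);\ev{Pay}(u);\ev{Fix}(h)$, which is easy.

\section{Second-order Complex Event Logic with Equality}\label{sec:prelim}

\noindent\textbf{Streams and syntax.}
An \emph{event} is a tuple $R(d_1,\dots,d_m)$, where the relation name $R$ is its type and the $d_i$ are the values of its attributes. A \emph{stream} is a sequence $S[0]S[1]\cdots$ of events. We fix a finite set of labels that includes the relation names. The formulas of $\soeq$ are
\[
\varphi := R \mid \varphi\IN A \mid \varphi[A\to B] \mid \varphi\FILTER A.a=B.b \mid \varphi\OR\varphi \mid \varphi;\varphi \mid \varphi{+}
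\]
where $A,B$ are labels, distinct in the case of renaming, and $a,b$ are attributes. We assume that a filter mentions only attributes that the events under its labels have. A formula is \emph{self-join-free} if no relation name occurs twice as an atomic subformula.

A formula is \emph{anchored} if it does not end in an iteration. Formally, $R$ is anchored and $\psi{+}$ is not, $\psi_1;\psi_2$ is anchored if $\psi_2$ is, and any other formula is anchored if all its immediate subformulas are.

\medskip
\noindent\textbf{Semantics.}
A \emph{complex event} $C$ assigns a finite set of positions to each label. The union of these sets is its support, and $|C|$ is the size of the support. We use the semantics of~\cite{GRUV}, unfolded into trees. A \emph{derivation} is an ordered tree whose leaves carry positions that increase strictly from left to right. Derivations and their outputs are defined by induction on the formula.
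\begin{itemize}
\item A derivation of $R$ is a leaf whose position $t$ holds an event of type $R$. It outputs $R\mapsto\{t\}$.
\item A derivation of $\psi\IN A$ or of $\psi[A\to B]$ has one child, a derivation of $\psi$. The first adds the whole support to $A$. The second moves the positions of $A$ into $B$.
\item A derivation of $\psi\FILTER A.a=B.b$ has one child, a derivation of $\psi$ whose output $C$ satisfies $S[t].a=S[t'].b$ for all $t\in C(A)$ and $t'\in C(B)$. It outputs $C$.
\item A derivation of $\psi_1\OR\psi_2$ has one child, a derivation of either side. A derivation of $\psi_1;\psi_2$ has one child for each side. A derivation of $\psi{+}$ has one or more derivations of $\psi$ as children. In these cases the output is the label-wise union of the outputs of the children.
\end{itemize}
The set $\sem{\varphi}(S,i,j)$ consists of the outputs of the derivations of $\varphi$ whose first position is at least $i$ and whose last position is $j$.

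\medskip
\noindent\textbf{Evaluation tasks.}
An algorithm receives one event at a time. After $S[n]$, and before the next event, it may be queried. We consider three tasks.
\begin{itemize}
\item \emph{Detection}: decide whether $\sem{\varphi}(S,i,n)\neq\emptyset$.
\item \emph{Snapshot enumeration}: list $\bigcup_{i\le j\le n}\sem{\varphi}(S,i,j)$ without repetition.
\item \emph{Delta enumeration}: list $\sem{\varphi}(S,i,n)$ without repetition.
\end{itemize}
In evaluation \emph{with windows}, the position $i$ is part of the query. \emph{Without windows}, $i=0$. An algorithm has \emph{cost} $\tau$ if every update and every detection query takes at most $\tau$ steps, each next output $C$ is produced within $\tau|C|$ steps, and an enumeration with nothing left to output halts within $\tau$ steps.

\medskip
\noindent\textbf{Machine model.}
The formula is fixed, and $N$ is a bound on the length of the stream. We use a RAM with words of $w=\Theta(\log N)$ bits. A data value is a word, so $0,\dots,N$ are among the data values. Memory is initially zero and is addressed by $O(1)$ words. Thus a lookup table indexed by a tuple of values takes constant time per access, as is usual in this area~\cite{BKS,GR}. Our algorithms are deterministic. Our lower bounds hold in the \emph{cell-probe model}, which charges only for memory accesses. We write $[m]$ for $\{1,\dots,m\}$.

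\section{Nested Formulas and the Dichotomy}\label{sec:dichotomy}

A \emph{pattern} is an expression $\pi=R_1(\bar x_1);\dots;R_k(\bar x_k)$, where each $\bar x_q$ is a tuple of variables. We refer to the atoms by their indices and write $X_q$ for the set of variables of atom $q$. A \emph{match} consists of positions $t_1<\dots<t_k$ and an assignment $\nu$ such that $S[t_q]=R_q(\nu(\bar x_q))$ for all $q$.

A \emph{branch} of a formula is a pattern obtained as follows. Delete every $+$ and, from the top down, replace every $\mathtt{OR}$ by one of its sides. Each remaining atomic subformula becomes an atom, with a fresh variable for each attribute. The labels that an atom carries when it reaches a filter above it can be read off the formula. For each remaining filter $A.a=B.b$, identify the $a$-variable of every atom that carries $A$ there with the $b$-variable of every atom that carries $B$ there. Different choices of sides count as different branches.

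A derivation is \emph{short} if each of its $+$-nodes has one child.

\begin{lemma}\label{lem:branches}
Let $\varphi$ be a formula of $\soeq$.
\begin{enumerate}
\item Deleting some, but not all, children of a $+$-node of a derivation yields a derivation.
\item The short derivations correspond bijectively to the pairs of a branch and a match of it. Moreover, $\sem{\varphi}(S,i,j)\ne\emptyset$ iff some branch has a match that starts at or after $i$ and ends at $j$.
\item If $\varphi$ is self-join-free and $S$ uses only the relation names of one branch, then no other branch has a match.
\end{enumerate}
\end{lemma}

For a variable $x$ of a pattern, let $\fst(x)$ and $\lst(x)$ be the first and last atoms that contain it. The interval $[\fst(x),\lst(x)]$ is the \emph{span} of $x$.

\begin{definition}
A pattern is \emph{nested} if, for all variables $x$ and $y$, whenever $y$ occurs both in the span of $x$ and after it, $y$ occurs in the atom $\lst(x)$.
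\end{definition}

Without windows some violations of this condition are harmless. To describe them, let $L_q$ be the set of variables that are \emph{live} after atom $q$, that is, $L_q=\{x \mid \fst(x)\le q<\lst(x)\}$. In particular $L_0=L_k=\emptyset$. Put
\[
D_q=L_{q-1}\setminus L_q,\qquad P_q=L_q\setminus X_q,\qquad K_q=L_q\cap X_q .
\]
The variables of $D_q$ are \emph{closed} at $q$, those of $P_q$ \emph{pass} over $q$, and $K_q$ is the \emph{key} of $q$. Atom $q$ is \emph{clean} if no variable of $P_q$ occurs in the span of a variable of $D_q$. A pattern is nested exactly when all its atoms are clean.

\begin{definition}
An atom $q$ is \emph{guarded} if the following conditions hold.
\begin{itemize}
\item[(G1)] Every atom before $q$ that contains a variable of $D_q$ strictly precedes every atom that contains a variable of $P_q$.
\item[(G2)] Some atom before $q$ contains all of $L_q$. The last such atom $h$ is the \emph{guard} of $q$.
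\item[(G3)] $D_r=\emptyset$ for all $h<r<q$.
\end{itemize}
A pattern is \emph{weakly nested} if each of its atoms is clean or guarded. A formula is (weakly) nested if all its branches are.
\end{definition}

A formula has finitely many branches, so both properties are decidable.

\begin{example}
The patterns $\pi_1,\pi_2$ and the formula $\varphi_0$ of Section~\ref{sec:motivation} are nested. In $\pi_3$ the host is closed at atom~2 while the user passes over it, and the two share atom~1. So $\pi_3$ is not weakly nested. In $\pi_4$ atom~3 is not clean, but it is guarded by atom~2. So $\pi_4$ is weakly nested and not nested.
\end{example}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $\varphi$ be a self-join-free formula of $\soeq$. Consider detection, snapshot enumeration or, if $\varphi$ is anchored, delta enumeration.
\begin{enumerate}
\item With windows, the task has an algorithm of cost $O(\log\log N)$ if $\varphi$ is nested. Otherwise every algorithm has cost $\Omega(\log N/\log\log N)$.
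\item Without windows, the same holds with ``weakly nested'' in place of ``nested''.
\end{enumerate}
\end{theorem}

The next two sections give the two halves. All proofs are in the appendix.

\section{On the Evaluation of Nested Formulas}\label{sec:upper}

\subsection{Patterns}

A nested pattern splits into blocks, and the last atom of a block contains every variable of the block that is needed later. When an event for this atom arrives, we compute the latest position at which the block can start, and we file the event under its key. We do not join consecutive blocks until an event or a query supplies their keys. At that point a greedy search, with one step per block, is enough.

A guarded atom needs more care, because its event can complete matches for many values of the passing variables. We do not notify those values. Instead, each value catches up when its next guard event arrives, or when it is queried. By (G3), catching up takes a constant number of range searches.

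\begin{theorem}\label{thm:patterns}
Let $\pi$ be a weakly nested pattern, possibly with repeated relation names. With update time $O(\log\log N)$ one can list the matches of $\pi$ that end at or before the current position, or those that end at it, without repetition and with delay $O(\log\log N)$. If $\pi$ is nested, the query may also give a lower bound $i$ on the first position.
\end{theorem}

\subsection{Iteration}

Unrolling a loop can destroy nestedness, so we cannot apply Theorem~\ref{thm:patterns} to each unrolling. We use Lemma~\ref{lem:branches}(1) instead. Every short iteration that takes part in a large derivation also takes part in a short derivation. Listing the short derivations therefore reveals all the pieces, and it also pays for indexing them.

\begin{theorem}\label{thm:iteration}
Let $\varphi$ be any formula of $\soeq$. Let $\mathcal T$ be the set of its derivations with positions in $[i,n]$. If $\varphi$ is anchored, $\mathcal T$ may instead be the set of those among them that end at $n$. Suppose that the short members of $\mathcal T$ can be listed without repetition with delay $\delta$. Then $\mathcal T$ can be listed without repetition, taking time $O(\delta+m\log\log N)$ to produce a derivation with $m$ leaves and time $O(\delta+\log\log N)$ to halt.
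\end{theorem}

The enumeration uses working memory polynomial in $n$. It lists derivations, and a complex event can have many of them, as in $(R{+}){+}$. For self-join-free formulas this is avoided by a variant of the star normal form of Br\"uggemann-Klein~\cite{BK}.

\begin{proposition}\label{prop:unique}
Every self-join-free formula is equivalent to one with the same branches in which, over any stream, each complex event has at most one derivation. The translation preserves being anchored.
\end{proposition}

\section{The Limits of Efficient Evaluation}\label{sec:lower}

\subsection{Formulas that are not nested}

Every way of violating the definitions lets a formula test whether two stored sets intersect. The variables involved need not share an atom. If two atoms contain the same variable, the stream can be arranged so that every event matched between them is tied to its value.

\begin{proposition}\label{prop:disj}
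Let $\varphi$ be self-join-free. Suppose that $\varphi$ is not nested and we evaluate with windows, or that it is not weakly nested and we evaluate without windows. There are an integer $\kappa\ge1$, equal to $1$ in the first case, and a constant $\varepsilon>0$ with the following property. Suppose that one of the three tasks has an algorithm of cost $\tau$, and let $s^\kappa U\le\varepsilon N$. Then any sets $A_\xi,B_\eta\subseteq[U]$, for $\xi\in[s]^\kappa$ and $\eta\in[s]$, can be stored in $O(s^\kappa U\tau)$ words so that $O(\tau)$ probes decide, given $\xi$ and $\eta$, whether $A_\xi\cap B_\eta=\emptyset$.
\end{proposition}

\begin{theorem}\label{thm:lower}
Under the assumptions on $\varphi$ in Proposition~\ref{prop:disj}, every algorithm for any of the three tasks has cost $\Omega(\log N/\log\log N)$. This also holds for randomized algorithms that err on each query with probability at most $1/(3N)$.
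\end{theorem}

The bound with windows also holds for a sliding window of fixed duration over timestamped events, as the proof shows. The true cost may be much higher than our bound. With windows, cost $N^{o(1)}$ would give a structure for set disjointness of size $(sU)^{1+o(1)}$ and query time $(sU)^{o(1)}$. We know of no such structure; see~\cite{GKLP} for this problem.

\subsection{Sharpness of the upper bound}

One might hope to evaluate all nested formulas at constant cost. This is impossible.

\begin{proposition}\label{prop:loglog}
The pattern $Z(z);A(u);B(u,y);Z'(z);Q(z,y)$ is self-join-free and nested. Every deterministic algorithm that detects it, even without windows, has cost $\Omega(\log\log N)$.
\end{proposition}

One might also hope to drop the anchoring condition. However, if a formula ends in a loop, the current event pins down the last iteration, and the short derivations no longer reveal the earlier ones.

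\begin{proposition}\label{prop:anchor}
The formula $\bigl(R;((T;V)\FILTER T.y=V.y){+}\bigr)\FILTER R.x=T.x$ is self-join-free and nested. Its delta enumeration has cost $\Omega(\log N/\log\log N)$, even without windows.
\end{proposition}

\section{Conclusions}

For self-join-free formulas with equality filters, the order in which the join variables occur decides between cost $O(\log\log N)$ and cost $\Omega(\log N/\log\log N)$. This holds for detection, for snapshot enumeration, and for delta enumeration of anchored formulas. Iteration does not move the boundary, but windows do.

Several questions remain. We have not determined which easy formulas have constant cost. We have not classified formulas with self-joins, delta enumeration for formulas that end in an iteration, or windows that hold a fixed number of events. Order comparisons between attributes are a natural next class of filters.

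\begin{thebibliography}{99}\small
\bibitem{AKOS} M.~Abo Khamis, A.~Kara, D.~Olteanu, and D.~Suciu. Insert-only versus insert-delete in dynamic query evaluation. \emph{Proc. ACM Manag. Data}, 2(5), 2024.
\bibitem{AV} J.~Alman and V.~Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783, 2026.
\bibitem{AMRS} A.~Amarilli, F.~Manea, T.~Ringleb, and M.~L. Schmid. Tractable gap-constraint languages for complex event recognition. arXiv:2606.18878, 2026.
\bibitem{AF} D.~Avis and K.~Fukuda. Reverse search for enumeration. \emph{Discrete Appl. Math.}, 65, 1996.
\bibitem{BF} M.~A. Bender and M.~Farach-Colton. The LCA problem revisited. In \emph{LATIN}, 2000.
\bibitem{BKS} C.~Berkholz, J.~Keppeler, and N.~Schweikardt. Answering conjunctive queries under updates. In \emph{PODS}, 2017.
\bibitem{BK} A.~Br\"uggemann-Klein. Regular expressions into finite automata. \emph{Theor. Comput. Sci.}, 120(2), 1993.
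\bibitem{CORE} M.~Bucchi, A.~Grez, A.~Quintana, C.~Riveros, and S.~Vansummeren. CORE: a complex event recognition engine. \emph{PVLDB}, 15(9), 2022.
\bibitem{CK} N.~Carmeli and M.~Kr\"oll. On the enumeration complexity of unions of conjunctive queries. \emph{ACM Trans. Database Syst.}, 46(2), 2021.
\bibitem{Fischer} N.~Fischer. The Hyperclique Hypothesis is false. arXiv:2611.03880, 2026.
\bibitem{FKS} M.~L. Fredman, J.~Koml\'os, and E.~Szemer\'edi. Storing a sparse table with $O(1)$ worst case access time. \emph{J. ACM}, 31(3), 1984.
\bibitem{GKLP} I.~Goldstein, T.~Kopelowitz, M.~Lewenstein, and E.~Porat. Conditional lower bounds for space/time tradeoffs. In \emph{WADS}, 2017.
\bibitem{GR} A.~Grez and C.~Riveros. Towards streaming evaluation of queries with correlation in complex event processing. In \emph{ICDT}, 2020.
\bibitem{GRUV} A.~Grez, C.~Riveros, M.~Ugarte, and S.~Vansummeren. A second-order approach to complex event recognition. arXiv:1712.01063, 2017.
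\bibitem{IUVVL} M.~Idris, M.~Ugarte, S.~Vansummeren, H.~Voigt, and W.~Lehner. Conjunctive queries with theta joins under updates. arXiv:1905.09848, 2019.
\bibitem{MRS} F.~Manea, J.~Richardsen, and M.~L. Schmid. Subsequences with generalised gap constraints: upper and lower complexity bounds. In \emph{CPM}, 2024.
\bibitem{P10} M.~P\u{a}tra\c{s}cu. Towards polynomial lower bounds for dynamic problems. In \emph{STOC}, 2010.
\bibitem{P11} M.~P\u{a}tra\c{s}cu. Unifying the landscape of cell-probe lower bounds. \emph{SIAM J. Comput.}, 40(3), 2011.
\bibitem{PT06} M.~P\u{a}tra\c{s}cu and M.~Thorup. Time-space trade-offs for predecessor search. In \emph{STOC}, 2006.
\bibitem{PT09} M.~P\u{a}tra\c{s}cu and M.~Thorup. Higher lower bounds for near-neighbor and further rich problems. \emph{SIAM J. Comput.}, 39(2), 2009.
\bibitem{PR} D.~Pinto and C.~Riveros. Complex event recognition meets hierarchical conjunctive queries. arXiv:2408.01652, 2024.
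\bibitem{vEB} P.~van Emde Boas. Preserving order in a forest in less than logarithmic time and linear space. \emph{Inf. Process. Lett.}, 6(3), 1977.
\end{thebibliography}

\appendix

\section{Proofs of Section~\ref{sec:dichotomy}}

\subsection{Proof of Lemma~\ref{lem:branches}}

The labels of a leaf's position, in the output of an ancestor, depend only on the operators on the path between them. So deleting subtrees only shrinks the sets $C(A)$ and $C(B)$ seen by a filter, and the universal condition is preserved. This proves (1).

A short derivation is determined by its choices at the $\mathtt{OR}$-nodes and by its positions. Its filters impose exactly the equalities used to identify the variables of the branch. This gives the bijection. Keeping only the last child of every $+$-node turns any derivation into a short one with the same last position. This proves (2).

Two different branches choose different sides of some $\mathtt{OR}$ that both reach. If $\varphi$ is self-join-free, each of them therefore has a relation name that the other lacks. This proves (3). \qed

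\subsection{Proof of Theorem~\ref{thm:main}}

The lower bounds are Theorem~\ref{thm:lower}. For the upper bounds, replace $\varphi$ by the formula of Proposition~\ref{prop:unique}, store the stream, and run the algorithm of Theorem~\ref{thm:patterns} for each branch. By Lemma~\ref{lem:branches}(2) this solves detection, and it lists the short derivations with delay $O(\log\log N)$. Theorem~\ref{thm:iteration} then lists all derivations. Their outputs are distinct. A derivation with output $C$ has $|C|$ leaves and constant depth, so $C$ is computed from it in time $O(|C|)$. \qed

\section{Proofs of Section~\ref{sec:upper}}

\subsection{Searchable lists}

A \emph{list} is an append-only sequence of entries, each with an index and a value. The indices are strictly increasing. Indices and values are integers of $O(\log N)$ bits, and values may be $\pm\infty$. The next lemma combines van Emde Boas trees~\cite{vEB} with the sparse table of~\cite{BF}.

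\begin{lemma}\label{lem:list}
Lists support the following operations in worst-case time $O(\log\log N)$: appending an entry; finding the predecessor or successor of a number among the indices; finding the largest value among the entries with index below $t$; and finding the first entry with index above $t$ and value above $v$, or with index above $t$ and value below $v$.
\end{lemma}

\begin{proof}
A van Emde Boas tree stored in lookup tables needs no initialization. It supports insertion, predecessor and successor in worst-case time $O(\log w)$. We keep the indices in such a tree, and each entry stores its rank and the maximum value so far. It remains to implement the last operation, and by symmetry we treat values above $v$.

Cut the list into chunks of $w$ entries. Each chunk has a complete binary tree of subtree maxima, so appending and searching inside a chunk take time $O(\log w)$. Let $\mu_r$ be the maximum of chunk $r$. When chunk $r$ becomes full, do the following for each of the $O(w)$ exponents $e$, in increasing order.
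\begin{enumerate}
\item Compute the maximum of $\mu_{r-2^e+1},\dots,\mu_r$ from two such maxima for $e-1$.
\item Let $I$ be the dyadic interval of length $2^e$ that contains $r$. If $\mu_r$ exceeds the maxima of all earlier chunks in $I$, call it a \emph{record} of $I$ and insert it, with $r$, into a van Emde Boas tree for $I$.
\end{enumerate}
We spread this work over the next $w$ appends, treating $O(1)$ exponents in each. Then all chunks except the last two are \emph{finished}. By (1), and with a table of logarithms that grows along with the list, the maximum of any range of finished chunks is available in constant time.

To find the first finished chunk $r'\ge r$ with $\mu_{r'}>v$, use binary search for the least $e$ such that the dyadic interval of length $2^e$ around $r$ contains such a chunk. If $e=0$, then $r'=r$. Otherwise $r$ lies in the left half of the interval, and $r'$ is the first chunk of the right half with maximum above $v$. So $\mu_{r'}$ is the least record of the right half above $v$, and one successor search finds it.

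A query searches the chunk in which it starts, then the later finished chunks, and then the last two chunks. The total time is $O(\log w)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:patterns}}

Fix a weakly nested pattern $\pi$. An \emph{$(a,b]$-match} is a match of the atoms $a+1,\dots,b$. It \emph{agrees} with a partial assignment $g$ if the two assignments coincide where both are defined. A position $t$ \emph{fits} atom $q$ if it is a $(q-1,q]$-match, and we then write $\nu_t$ for its assignment of $X_q$. We often use two immediate facts. A variable that occurs both in an atom $\le c$ and in an atom $>c$ belongs to $L_c$. Also, $L_{q-1}\subseteq X_q\cup P_q$.

\paragraph{The structure of the pattern.}
Let $\beta(q)$ be the largest $c<q$ with $L_c\subseteq L_q$; it exists because $L_0=\emptyset$. The \emph{block} of $q$ is the interval $(\beta(q),q]$. Call $q$ \emph{plain} if all atoms of its block are clean. By the choice of $\beta(q)$,
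\begin{equation}\label{eq:block}
\text{if }\beta(q)<j<q,\text{ then some variable of $L_j$ is closed at an atom of }(j,q].
\end{equation}

\begin{lemma}\label{lem:structure}
Let $q$ be an atom.
\begin{enumerate}
\item If $q$ is clean, no variable of $P_q$ occurs in the block of $q$.
\item If $q$ is clean and not plain, then $P_q=\emptyset$.
\item If $q$ is not clean and has guard $h$, there is $c<h$ such that $L_c\subseteq L_{q-1}\cap X_q$, and the atoms of $(c,q-1]$ are clean and contain no variable of $D_q$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Suppose that $y\in P_q$ occurs in the block, and let $j$ be its last occurrence before $q$. Then $y\in P_r$ for all $r\in(j,q]$. By~\eqref{eq:block}, some $x\in L_j$ is closed at an atom $r\in(j,q]$. As $y$ occurs in the span of $x$, the atom $r$ is not clean. So $r<q$ and $r$ is guarded. By~\eqref{eq:block} again, some $x'\in L_r$ is closed at an atom $r'\in(r,q]$. The guard of $r$ contains both $x'\in D_{r'}$ and $y\in P_{r'}$. Hence $r'$ is not clean and violates (G1), a contradiction.

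(2) Let $r$ be an atom of the block that is not clean, and let $x\in D_r$. Since $x\notin L_q$, we have $x\notin L_{\beta(q)}$, and so $\fst(x)>\beta(q)$. By (1), any $y\in P_q$ would satisfy $\fst(y)\le\beta(q)$ and $y\in P_r$. This would violate (G1) at $r$.

(3) Let $e$ be the last atom before $q$ that contains a variable of $D_q$, say $x$. Let $p$ be the first atom that contains a variable of $P_q$, say $y$. By (G1) and (G2), $e<p\le h$. Let $c$ be the last atom of $(e,q-1]$ that is not clean, and let $c=e$ if there is none. The claims about $(c,q-1]$ then hold.

If $c\ge p$, then $c$ is not clean and $x,y\in L_c$. The guard of $c$ would contain both, against (G1) at $q$. So $c<p$, which gives $c<h$ and $L_c\cap P_q=\emptyset$.

Suppose that some $z\in L_c$ is closed at an atom $r\in(c,q-1]$. This atom is clean, $x\in P_r$, and $x$ occurs in atom $e$. Therefore $e<\fst(z)\le c$. So $c$ is not clean, and its guard contains $x$ and $z$. Since it contains $x$, this guard is at most $e$, which contradicts $e<\fst(z)$. Hence $L_c\subseteq L_{q-1}\subseteq X_q\cup P_q$, and the claim follows.
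\end{proof}

\paragraph{The data structure.}
For each atom $q$ and each assignment $g$ of $K_q$ we keep a list $\List_q[g]$. Its indices are the positions that fit $q$ and agree with $g$, and its values are defined below. An assignment is silently restricted whenever fewer variables are called for.

For an assignment $g$ of $L_q$, let $\Ends_q(g)$ be the set of last positions of the $(0,q]$-matches in the current prefix that agree with $g$ and start at or after $i$. Let $E_q(g)=\min\Ends_q(g)$, which is $+\infty$ for the empty set, and let $E_0=i-1$. By induction on $q$ we implement
\[
\nxt_q(g,t)=\min\{t'\in\Ends_q(g)\mid t'>t\}
\]
with $O(1)$ list operations. This also computes $E_q(g)$. If $\pi$ is nested, only Case~1 below occurs, and its stored values do not depend on $i$. In the other cases $i=0$.

\paragraph{Case 1: $q$ is plain.}
The value stored with $t$ is $\sigma_q(t)$, the latest start of a $(\beta(q),q]$-match that ends at $t$, or $-\infty$ if there is none. By Lemma~\ref{lem:structure}(1), the variables of $L_q$ that occur in the block lie in $K_q$. So a match of the block agrees with $g$ iff its last position is in $\List_q[g]$. The variables shared by the block and the earlier atoms lie in $L_{\beta(q)}\subseteq L_q$, and $g$ fixes them. Hence
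\[
\Ends_q(g)=\{t\in\List_q[g]\mid\sigma_q(t)>E_{\beta(q)}(g)\},
\]
and Lemma~\ref{lem:list} gives $\nxt_q$.

To compute $\sigma_q$, call an interval $(c,r]$ \emph{tiled} if $L_c\subseteq L_r$ and all its atoms are clean. Then $(c,j]$ is tiled for every $j\in[c,r]$. If $c<r$, then $\beta(r)\ge c$ and $r$ is plain. Let $g$ assign a subset of $L_r$ that includes all variables of $L_r$ occurring in $(c,r]$. Let $\Lambda_{c,r}(g,t)$ be the latest start of a $(c,r]$-match that agrees with $g$ and ends before $t$, or $-\infty$ if there is none, and let $\Lambda_{c,c}(g,t)=t$. The variables shared by $(c,\beta(r)]$ and the block of $r$ are fixed by $g$, so it is best to start the block as late as possible:
\[
\Lambda_{c,r}(g,t)=\Lambda_{c,\beta(r)}\bigl(g,\ \max\{\sigma_r(t')\mid t'\in\List_r[g],\ t'<t\}\bigr).
\]
Thus $\Lambda_{c,r}$ takes $O(1)$ list operations.

For plain $q$ the interval $(\beta(q),q-1]$ is tiled. By Lemma~\ref{lem:structure}(1), the variables of $L_{q-1}$ that occur in it belong to $X_q$. So $\sigma_q(t)=\Lambda_{\beta(q),q-1}(\nu_t,t)$.

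\paragraph{Case 2: $q$ is clean and not plain.}
By Lemma~\ref{lem:structure}(2), $L_{q-1}\subseteq X_q$ and $K_q=L_q$. The value stored with $t$ is $1$ if $E_{q-1}(\nu_t)<t$, and $0$ otherwise. Then $\Ends_q(g)$ consists of the indices of $\List_q[g]$ with value $1$, and Lemma~\ref{lem:list} gives $\nxt_q$.

\paragraph{Case 3: $q$ is not clean.}
Take $h$ and $c$ from Lemma~\ref{lem:structure}(3). The interval $(c,q-1]$ is tiled. The value stored with $t$ is $\alpha(t)=E_c(\nu_t)$, evaluated on the prefix before $t$. This is defined because $L_c\subseteq X_q$.

A $(0,q]$-match consists of a $(0,c]$-match, a $(c,q-1]$-match and a last position $t$. The variables of the first part that occur later are in $L_c$ and are fixed by $\nu_t$. The variables of the middle part that occur outside it lie in $L_{q-1}\setminus D_q\subseteq L_q$ and are fixed by $g$. Therefore
\begin{equation}\label{eq:guarded}
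\Ends_q(g)=\{t\in\List_q[g]\mid\alpha(t)<\Lambda_{c,q-1}(g,t)\}.
\end{equation}

By (G3), $L_j\subseteq L_{q-1}$ for $h\le j<q$. So every variable of $L_j$ that occurs in $(c,q-1]$ belongs to $L_q$. In particular $K_j\subseteq L_q$, and $K_h=L_q$ by (G2). An \emph{epoch} of $g$ is an interval $(\gamma,\gamma']$ between consecutive indices of $\List_h[g]$. The last index $\gamma$ begins the \emph{open} epoch, for which $\gamma'=\infty$. Every element of $\Ends_q(g)$ lies in an epoch.

Fix an epoch. For $h\le j<q$, let $\theta_j$ be the earliest end of a $(j,q-1]$-match that agrees with $g$ and starts after $\gamma$, with $\theta_{q-1}=\gamma$. All variables shared by these atoms are fixed by $g$, so successive successor searches in $\List_{j+1}[g],\dots,\List_{q-1}[g]$ find $\theta_j$. We claim that, for $t$ in the epoch,
\begin{equation}\label{eq:epoch}
\Lambda_{c,q-1}(g,t)=\max\{\Lambda_{c,j}(g,\gamma+1)\mid h\le j<q,\ \theta_j<t\}.
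\end{equation}
A match counted on the left ends before $\gamma'$, so it places atom $h$ at or before $\gamma$. Split it after the last atom $j\ge h$ placed at or before $\gamma$. This shows ``$\le$''. Conversely, take a $(c,j]$-match that ends at or before $\gamma$ and a $(j,q-1]$-match strictly between $\gamma$ and $t$, both agreeing with $g$. They share only variables fixed by $g$, so they combine. This shows ``$\ge$''.

By~\eqref{eq:guarded} and~\eqref{eq:epoch}, the part of $\Ends_q(g)$ in the epoch is
\[
\bigcup_{h\le j<q}\{t\in\List_q[g]\mid\theta_j<t\le\gamma',\ \alpha(t)<\Lambda_{c,j}(g,\gamma+1)\}.
\]
So $O(1)$ list operations find its least element above any given position.

An event that fits $h$ determines one assignment $g$ of $L_q$, and so it ends at most one epoch $(\gamma,\gamma']$. We then test whether this epoch meets $\Ends_q(g)$. If it does, we record $\gamma$ in one more list for $q$ and $g$. Later events cannot change the outcome. Now $\nxt_q(g,t)$, if it exists, lies in one of three epochs: the one with the largest $\gamma\le t$, the first recorded one with $\gamma>t$, or the open one. We search all three.

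\paragraph{Updates and enumeration.}
When $S[n]$ arrives, we first compute its value for each atom that it fits. These computations use only the earlier events. We then append the entries, and finally we test the epochs that end at $n$. This takes $O(1)$ list operations.

To enumerate, choose $t_k,t_{k-1},\dots,t_1$ by backtracking. Once $t_{q+1},\dots,t_k$ are chosen, they determine an assignment $g$ of $L_q$. We use $\nxt_q$ to run through the positions $t_q\in\Ends_q(g)$ below $t_{q+1}$. These are exactly the choices that extend to a match, so there are no dead ends and each match appears once. The position $t_k$ ranges over $\Ends_k(\emptyset)$, or over $\Ends_k(\emptyset)\cap\{n\}$. The delay is $O(\log\log N)$. \qed

\subsection{Proof of Theorem~\ref{thm:iteration}}

\paragraph{A forest of derivations.}
Let $T\in\mathcal T$ not be short, and let $v(T)$ be the first $+$-node in postorder with at least two children. Its children are short derivations, because descendants come first in postorder. The \emph{parent} of $T$ is obtained by deleting the first child of $v(T)$. This does not delete the last leaf, so the parent is in $\mathcal T$ by Lemma~\ref{lem:branches}(1). Thus $\mathcal T$ is a forest whose roots are the short derivations.

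Call a $+$-node $u$ of $T$ a \emph{site} if $T$ is short, or if $u$ is at or before $v(T)$ in postorder. The derivations with parent $T$ are exactly the members of $\mathcal T$ obtained by inserting a short derivation $J$ as the new first child of a site $u$. Different pairs $(u,J)$ give different results.

For a subformula $\psi{+}$, let $\mathcal J_\psi$ be the set of derivations of $\psi$ that occur as subtrees of short members of $\mathcal T$. Every $J$ that can be inserted at a site for $\psi{+}$ belongs to $\mathcal J_\psi$. Indeed, after inserting $J$ we can keep one child of every $+$-node in such a way that $J$ survives. The result is a short derivation with positions in $[i,n]$. If $\varphi$ is anchored, the last leaf is below no $+$-node, so it survives as well.

\paragraph{Finding the insertions.}
Fix $T$, a site $u$ for $\psi{+}$, and a branch of $\psi$. A derivation $J\in\mathcal J_\psi$ with this branch can be inserted iff two conditions hold.

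First, the positions of $J$ must lie strictly between $t^-$ and $t^+$. Here $t^+$ is the first position below $u$, and $t^-$ is the position of the preceding leaf of $T$, or $i-1$ if there is none.

Second, each filter $A.a=B.b$ above $u$ must still hold. Whether one of its two sides is empty after the insertion depends only on $T$, $u$ and the branch. If one is, the filter holds. Otherwise it holds iff all values on both sides are equal. Let $W$ be the set of values that $T$ contributes to the two sides. We then need $|W|\le1$, and the attributes that $J$ contributes must equal each other and the element of $W$, if there is one.

So the second condition is either false or a conjunction that equates some attributes of $J$ with each other and some with given values. Call the conjunction without the given values its \emph{shape}. There are $O(1)$ shapes. For each $\psi$, branch, shape and tuple of values we form a \emph{bucket} of the members of $\mathcal J_\psi$ that satisfy the conjunction. Each $J$ lies in $O(1)$ buckets.

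We sort each bucket by last position, using a van Emde Boas tree, and store it as a list. The index of $J$ is its rank and the value is its first position. The insertable derivations are found by repeatedly asking for the next entry with value above $t^-$, until the last position reaches $t^+$. We call this search a \emph{cursor}. It takes time $O(\log\log N)$ to produce its next element or to find that there is none.

Suppose that $T$ has $m$ leaves. It has $O(m)$ nodes, each with $O(1)$ ancestors. In time $O(m)$ we compute all sites, their positions $t^\pm$, and whether each side of each filter has no value, one value (and which), or several. So we can \emph{open} $T$ in time $O(m\log\log N)$, which means creating its cursors for all sites and branches and discarding the empty ones.

\paragraph{Scheduling.}
The enumeration uses fresh tables and has three stages. Let $M$ be the number of short members of $\mathcal T$.

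In the first stage we list and store the short derivations. We output the first, the third, and so on, and hold back the others.

In the second stage we build the sets $\mathcal J_\psi$, removing duplicates with a lookup table. We then build the buckets and open every short derivation. Those with a nonempty cursor go on a stack. This takes time $O(M\log\log N)$. During it we release the $\lfloor M/2\rfloor$ held derivations at intervals of $O(\log\log N)$ steps.

In the third stage we repeat the following until the stack is empty. Take the next $J$ from a cursor of the top derivation $T$, and build a copy $T'$ of $T$ with $J$ inserted. Discard the cursor if it is now empty, and pop $T$ if it has no cursor left. Open $T'$, push it if it has a nonempty cursor, and output it. If $T'$ has $m$ leaves, this takes time $O(m\log\log N)$.

Each node of the forest is output once. Above the short derivations, sizes increase strictly along the stack, so the memory used is polynomial in $n$. \qed

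\subsection{Proof of Proposition~\ref{prop:unique}}

Call an occurrence of $+$ \emph{redundant} if it lies below another $+$ and there is no ``;'' between it and the nearest such $+$. The latter then has the form $(\chi[\psi{+}]){+}$, where the path to the hole of $\chi$ has only labelings, renamings, filters and disjunctions. This is equivalent to $(\chi[\psi]){+}$. One inclusion is clear. For the other, take an outer iteration whose inner $+$-node has children $J_1,\dots,J_r$, and replace it by $r$ outer iterations, one for each $J_p$. They satisfy the filters of $\chi$ by Lemma~\ref{lem:branches}(1). Their joint output is unchanged, because labeling and renaming distribute over union. So we can delete all redundant occurrences. This preserves the branches and being anchored.

We now show by induction that the support determines the derivation. Since the formula is self-join-free, the type of each event determines its atomic subformula. This settles the choice at an $\mathtt{OR}$ and the split at a ``;''.

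Consider $\psi{+}$. As no $+$ is redundant, a derivation of $\psi$ descends through nodes with one child until it reaches an atomic formula $R$ or a subformula $\psi_1;\psi_2$. Call such an $R$ both \emph{opening} and \emph{closing}. Call the relation names of such a $\psi_1$ opening, and those of such a $\psi_2$ closing. An iteration begins with an opening name and ends with a closing name, and inside it no closing name is followed by an opening one. So the iterations are separated exactly where a closing name is followed by an opening one. \qed

\section{Proofs of Section~\ref{sec:lower}}

\subsection{Proof of Proposition~\ref{prop:disj}}

Let $\pi$ be a branch with $k$ atoms that is not nested, or not weakly nested, as the case may be. We use only the relation names of $\pi$. By Lemma~\ref{lem:branches}, detecting $\varphi$ then means detecting $\pi$. An \emph{encoding} of the sets consists of
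\begin{itemize}
\item a sequence $S^1$ of $O(s^\kappa U)$ events,
\item for each $\eta$, a sequence $S^2_\eta$ of $O(s^{\kappa-1}U)$ events, and
\item for each $\xi$ and $\eta$, a sequence $S^3_{\xi,\eta}$ of $O(1)$ events that does not depend on the sets,
\end{itemize}
such that $\pi$ has a match at the end of $S^1S^2_\eta S^3_{\xi,\eta}$ iff $A_\xi\cap B_\eta\neq\emptyset$. With windows, the encoding may also specify a window start $i_\xi$.

\paragraph{From an encoding to a data structure.}
In our encodings the type of atom $k$ appears only in the last event. So the two enumeration tasks have the same answers. Either of them gives detection: run it for $\tau$ steps and see whether it has halted without output.

For small enough $\varepsilon$ all our streams have length at most $N$. Run the algorithm on $S^1$ and record the cells that it writes, counting registers as cells. From this state, run it separately on each $S^2_\eta$ and record the cells written, tagged with $\eta$. There are $O(s^\kappa U\tau)$ records. Store them, and the $i_\xi$, in a dictionary of linear size with constant worst-case lookup time~\cite{FKS}.

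To answer $(\xi,\eta)$, simulate the algorithm on $S^3_{\xi,\eta}$ and then query it. The simulation keeps its writes to itself. It serves a read from its own writes if possible, then from the records of $\eta$, then from those of $S^1$, and otherwise it returns zero. This takes $O(\tau)$ probes.

\paragraph{Conventions for the encodings.}
With windows, let $q$ be an atom that is not clean. Without windows, let $q$ be the first atom that is neither clean nor guarded. In both cases $D_q$ and $P_q$ are nonempty, and so $q<k$.

Each construction gives the value $u\in[U]$ to some variables closed at or before $q$. It gives the components of $\xi$, and possibly $\eta$, to some variables of $L_q$. All other variables get $0$. We write $e_r$ for the resulting event of atom $r$, as a function of these parameters. We always take $S^3_{\xi,\eta}=e_{q+1}\cdots e_k$, which does not depend on $u$. No other events have these types, so every match gives the variables of $L_q$ the values specified by the query. To list \emph{all events} of an atom $r$ means to list the distinct events $e_r$ over all values of the parameters.

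In every construction, if $u\in A_\xi\cap B_\eta$, the events $e_1,\dots,e_k$ for these parameters appear in order and form a match. So we only check the converse.

\paragraph{Construction 1: with windows, or when (G1) fails.}
Let $\kappa=1$. Give $u$ to all variables of $D_q$, and $\xi$ to all variables of $P_q$. Call an atom before $q$ a $D$-atom or a $P$-atom if it contains a variable of $D_q$ or of $P_q$, respectively. As $q$ is not clean, some $D$-atom is at or before some $P$-atom. Choose $a\le b<q$ according to one of the following cases.
\begin{itemize}
\item[(a)] The atom $a=b$ is both a $D$-atom and a $P$-atom.
\item[(b)] The atoms $a$ and $b$ are $P$-atoms with a $D$-atom between them.
\item[(c)] The atoms $a$ and $b$ are $D$-atoms with a $P$-atom between them.
\item[(d)] We have windows, $a=1$, and $b$ is a $P$-atom that comes after a $D$-atom.
\end{itemize}
With windows, (a) or (d) applies. If (G1) fails, some $P$-atom is also at or before some $D$-atom, and so (a), (b) or (c) applies.

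The sequence $S^1$ begins with all events of the atoms $1,\dots,a-1$, in this order, and ends with all events of the atoms $b+1,\dots,q-1$. In between come segments. In cases (a), (b) and (d) there is a segment for each $\xi$. It lists, for $r=a,\dots,b$ in turn, the events $e_r(\xi,u)$ with $u\in A_\xi$. In case (c) there is a segment for each $u$. It lists, for $r=a,\dots,b$ in turn, the events $e_r(\xi,u)$ over all $\xi$ with $u\in A_\xi$. The sequence $S^2_\eta$ lists $e_q(u)$ for $u\in B_\eta$; note that $e_q$ does not depend on $\xi$. In case (d), $i_\xi$ is the position at which segment $\xi$ begins. In the other cases it is $0$.

Take a match. Its event for atom $q$ gives one value $u\in B_\eta$ to all variables of $D_q$. In case (a), the event for atom $a$ shows that $u\in A_\xi$. In cases (b) and (d), the events for the atoms $a,\dots,b$ all lie in segment $\xi$, and the $D$-atom among them shows that $u\in A_\xi$. In case (c) they all lie in segment $u$, and the $P$-atom among them shows the same.

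A sliding window of fixed duration $s$ can replace $i_\xi$. In case (d), give timestamp $\xi$ to segment $\xi$, timestamp $s$ to the rest of $S^1S^2_\eta$, and timestamp $s+\xi$ to $S^3_{\xi,\eta}$. In case (a), give all events the same timestamp.

\paragraph{Construction 2: (G1) holds and (G2) fails.}
Atom $q$ misses $P_q$, so no atom $\le q$ contains $L_q$. Let $Y\subseteq L_q$ be minimal such that no atom $\le q$ contains $Y$. Then $|Y|\ge2$. Fix $x\in D_q$ and let $a=\fst(x)$.

For each $y\in Y$, some atom of $[a,q]$ contains $Y\setminus\{y\}$. Indeed, if atom $q$ does not, then this set has a variable of $P_q$. By minimality some atom before $q$ contains the set, and by (G1) that atom comes after $a$.

Let $\kappa=|Y|-1$ and fix $y_0\in Y$. Give $u$ to $x$, give $\eta$ to $y_0$, and give the components of $\xi$ to $Y\setminus\{y_0\}$. Every atom $\le q$ misses a variable of $Y$, so for fixed $u$ it has at most $s^\kappa$ distinct events. The sequence $S^1$ lists all events of the atoms $1,\dots,a-1$ and then a segment for each $u$. Segment $u$ lists, for $r=a,\dots,q$ in turn, the distinct events $e_r(\xi,\eta,u)$ over all $\xi,\eta$ with $u\in A_\xi\cap B_\eta$. The sequences $S^2_\eta$ are empty.

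Take a match, and let $u$ be its value of $x$. The atoms $a$ and $q$ contain $x$, so the events for the atoms $a,\dots,q$ lie in segment $u$. One of these atoms contains $Y\setminus\{y_0\}$, which shows that $u\in A_\xi$. Another contains $y_0$, which shows that $u\in B_\eta$.

\paragraph{Construction 3: (G1) and (G2) hold and (G3) fails.}
Let $h$ be the last atom before $q$ that contains $L_q$, and let $z\in D_r$ with $h<r<q$. Every atom of $(h,q]$ misses a variable of $L_q$. Fix $x\in D_q$, and let $a=\fst(x)$ and $b=\fst(z)$. By (G1), $a<h$.

We claim that $h<b$. Otherwise $h$ lies in the span of $z$. A variable of $L_q\setminus X_r$ occurs in $h$ and passes over $r$, so $r$ is not clean. By the choice of $q$, the atom $r$ is guarded. Its guard contains $L_r$, which includes $x$ and $P_q$. This contradicts (G1) at $q$. Hence $a<h<b<r<q$.

Let $\kappa=|L_q|$. Give $u$ to $x$ and $z$, and give the components of $\xi$ to $L_q$. The sequence $S^1$ lists all events of the atoms $1,\dots,a-1$ and then a segment for each $u\in[U]$, in increasing order. Segment $u$ lists, for $p=a,\dots,b$ in turn, the events $e_p(\xi,u)$ over all $\xi$ with $u\in A_\xi$. The sequence $S^2_\eta$ has a group for each $u\in B_\eta$, in increasing order. Group $u$ lists, for $p=b+1,\dots,q$ in turn, the distinct events $e_p(\xi,u)$ over all $\xi$. Each of these atoms misses a variable of $L_q$, so a group has $O(s^{\kappa-1})$ events.

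Take a match, with values $u_1$ for $x$ and $u_2$ for $z$. Atom $a$ is matched in segment $u_1$ and atom $b$ in segment $u_2$, so $u_1\le u_2$. Atom $r$ is matched in group $u_2$ and atom $q$ in group $u_1$, so $u_2\le u_1$ and $u_1\in B_\eta$. Hence atom $h$ is matched in segment $u_1$. It contains $L_q$, so $u_1\in A_\xi$.

The three constructions cover all cases. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We use the blocked form of lopsided set disjointness. There are $m$ disjoint blocks of size $\ell$. Alice holds one element of each block, Bob holds any subset of their union, and they must decide whether the two sets are disjoint. P\u{a}tra\c{s}cu's lower bound~\cite{P11} implies the following. There is a constant $\lambda>0$ such that, for all large enough $\ell$ and all $m\ge\ell$, in every public-coin protocol with error at most $1/3$ either Alice sends at least $\lambda m\log\ell$ bits or Bob sends at least $\lambda m\sqrt\ell$ bits.

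Let $N$ be large and assume $\tau\le\log N$, as otherwise there is nothing to prove. Take $\kappa$ from Proposition~\ref{prop:disj} and put
\[
\ell=\lceil\log^6N\rceil,\qquad d=\Bigl\lfloor\frac{\log N}{2\kappa\log\ell}\Bigr\rfloor,\qquad s=\ell^d,\qquad U=d\ell,\qquad K=s^\kappa .
\]
Then $K\le\sqrt N$ and $KU\le\varepsilon N$. Identify $[U]$ with $[d]\times[\ell]$ and $[s]$ with $[\ell]^d$, and let $B_\eta=\{(r,\eta_r)\mid r\in[d]\}$.

Consider an instance with $m=Kd$ blocks, indexed by $[s]^\kappa\times[d]$. Bob's input is a set $A_\xi\subseteq[d]\times[\ell]$ for each $\xi$. Alice's input is a tuple $\eta(\xi)\in[\ell]^d$ for each $\xi$. Their sets are disjoint iff $A_\xi\cap B_{\eta(\xi)}=\emptyset$ for all $\xi$.

Bob builds the structure of Proposition~\ref{prop:disj}, padded to $Z=\Theta(KU\tau)$ words. Alice runs her $K$ queries in parallel for $O(\tau)$ rounds. In each round she sends the set of at most $K$ cells that they probe, and Bob returns the contents. Naming this set takes $O(K\log(2Z/K))=O(K\log\ell)$ bits, because $Z/K$ is polylogarithmic in $N$. If the algorithm is randomized, the players take its coins from the public string. Each query then errs with probability at most $1/(3N)$, so the protocol errs with probability at most $1/3$.

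Bob sends $O(\tau Kw)=O(K\log^2N)$ bits, which is less than $\lambda m\sqrt\ell$. So Alice's $O(\tau K\log\ell)$ bits are at least $\lambda Kd\log\ell$. Hence $\tau=\Omega(d)=\Omega(\log N/\log\log N)$. \qed

\subsection{Proof of Proposition~\ref{prop:loglog}}

The only span that ends before the last atom is that of $u$. The only other variable in this span is $y$, which occurs in $\lst(u)$. So the pattern is nested.

In colored predecessor search we store $m$ keys from $\{0,\dots,m^2-1\}$, each red or blue, and a query asks for the color of the predecessor of a number. P\u{a}tra\c{s}cu and Thorup~\cite{PT06} show that, with words of $\Theta(\log m)$ bits and space $m\log^{O(1)}m$, every deterministic structure needs $\Omega(\log\log m)$ probes.

The numbers with a red predecessor form at most $m$ intervals. Cutting them at the multiples of $m$ gives at most $2m$ intervals of the form $\{y_um+z\mid l_u\le z\le r_u\}$, numbered by $u$, with $0\le l_u\le r_u<m$. Build a stream in two parts. First, for $z=0,\dots,m-1$, list $Z(z)$ and then the events $A(u)$ with $r_u=z$. Second, for $z=0,\dots,m-1$, list the events $B(u,y_u)$ with $l_u=z$ and then $Z'(z)$.

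Now $Z(z)$ precedes $A(u)$ iff $z\le r_u$, and $B(u,y_u)$ precedes $Z'(z)$ iff $l_u\le z$. So appending $Q(z,y)$ completes a match iff $ym+z$ has a red predecessor. The stream has at most $6m+1$ events, so we can take $m=\Theta(N)$. Suppose that an algorithm has cost $\tau\le\log N$. As in the proof of Proposition~\ref{prop:disj}, its memory gives a structure of $O(m\log m)$ words that answers a query with $O(\tau)$ probes. Hence $\tau=\Omega(\log\log N)$. \qed

\subsection{Proof of Proposition~\ref{prop:anchor}}

The only branch is $R(x);T(x,y);V(y)$, which is nested. Take $\kappa=1$. Let $S^1$ list $R(\xi)$ for all $\xi$, and then $T(\xi,u)$ for all $\xi$ and $u\in A_\xi$. Let $S^2_\eta$ list $V(u)$ for $u\in B_\eta$, and let $S^3_{\xi,\eta}=T(\xi,0)\,V(0)$.

A derivation that ends at the last event has $T(\xi,0)\,V(0)$ as its last iteration. Exactly one such derivation has no other iteration, and its output has size $3$. There are further outputs iff some $T(\xi,u)$ in $S^1$ is followed by $V(u)$, that is, iff $A_\xi\cap B_\eta\neq\emptyset$. So the sets are disjoint iff delta enumeration halts within $4\tau$ steps with exactly one output. This gives the data structure of Proposition~\ref{prop:disj}, and the proof of Theorem~\ref{thm:lower} applies. \qed

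\end{document}
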